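# Maximizing the Average Benefit of a Periodically Scheduled Drone Fleet in Cubic Time: A Proof with One Pivot Rule

Claude

*Autonomous unpublished manuscript*

**Abstract:** A fleet of identical drones has to perform $n$ periodically repeated tasks, and each transition between tasks brings a known environmental benefit. Kats and Levner showed that, when setup times are shorter than the period, the benefit per vehicle can be maximized in $O(n^3)$ time. Their proof adapts the Gassner–Klinz parametric assignment algorithm, which in turn rests on parametric shortest path algorithms. We give a short proof that uses no external theorem or subroutine. We append one column to the cost matrix and maintain a tree whose vertices are the columns and whose edges are the rows. The only operation is to move one end of one edge. One formula for the effect of this move yields correctness, termination and the running time.

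**Keywords:** periodic scheduling; fleet of drones; fractional assignment; parametric assignment; linkage tree; strongly polynomial algorithm

## 1. Introduction

An operator who flies a daily timetable with battery-powered drones must decide which flight each drone takes next. This decision fixes both the environmental benefit earned per day and the number of drones needed. The smallest fleet need not give the greatest benefit per drone, so the two quantities must be optimized together. Kats and Levner [1] proved that their ratio can be maximized in $O(n^3)$ time for $n$ tasks, provided that setup times are shorter than the period.

The difficulty lies in the exponent. Solving $O(n)$ assignment problems one after another takes $O(n^4)$ time. To save a factor of $n$, the proof in [1] modifies the algorithm of Gassner and Klinz [2] and relies on their analysis. That algorithm maintains an assignment, its residual graph and a shortest path tree, and repairs all three whenever a critical cycle appears.

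The contribution of this article is a complete proof of the cubic bound in which critical cycles never arise. It rests on three observations:

- After one column is appended, a tree on the $n+1$ columns encodes $n+1$ assignments, and their costs serve as dual variables.
- Moving one end of an edge adds the same function to the costs on one side of the edge and leaves the other side unchanged.
- Each changed cost loses at least one unit of slope, which pays for the work.

Section 2 reviews earlier work, and Section 3 states the problem and the theorem. Section 4 passes from schedules to assignments, and Section 5 from assignments to trees. Section 6 presents and analyzes the algorithm. Section 7 proves the theorem, gives an example and compares the two proofs. Section 8 concludes.

## 2. Previous work

Karzanov and Livshits [3] and Orlin [4] reduced the minimum fleet problem for a periodic timetable to a finite assignment or flow problem. Their count of vehicles and the bound on its coefficients from [1] are reproved in Proposition 1. Replacing a ratio by a parametric difference is the classical device of fractional programming [5].

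Karp and Orlin [6] solved the parametric shortest path problem by charging changes of a tree to the integer slopes of its paths. Young, Tarjan and Orlin [7] accelerated the method by keeping one key per vertex in a Fibonacci heap. Both algorithms stop at the first critical cycle. Gassner and Klinz [2] showed how to continue past such cycles in the residual graph of an assignment, and Hook [8] extended their method to max-plus matrix polynomials. Rosenmann [9, Section 5.1] gives a concise description of it, and Nishida [10] reviews the current parametric bounds. We borrow the slope count from [6] and the use of one key per row from [7].

Our trees are the *linkage trees* of Sturmfels and Zelevinsky [11]. They were used in [12] and [13, Section 8] to obtain all maximal tropical minors of a fixed $n\times(n+1)$ matrix from one transportation problem. Closely related trees certify optimality in Balinski's signature method [14]. Our sweep can be read as the parametric simplex method of Gass and Saaty [15] applied to that transportation problem, and starting it from an artificial objective is a standard device.

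These ingredients are therefore known. What we add is the observation that the slope count applies directly to linkage trees, so that passing from one assignment to the next needs no separate procedure or analysis. None of the cited results is assumed below.

## 3. Description of the problem

Tasks $J_1,\dots,J_n$ repeat with period $p$. Task $J_i$ has distinct start and finish times $a_i,b_i\in[0,p)$. Its duration is $d_i=b_i-a_i$ if $a_i<b_i$, and $d_i=b_i+p-a_i$ otherwise. Its *iteration* $(i,t)$, for $t=0,1,2,\dots$, starts at time $a_i+tp$.

A vehicle that performs $J_j$ directly after $J_i$ needs a setup time $r_{ij}\ge0$ and earns a real profit $e_{ij}$. As in [1], it takes the first iteration of $J_j$ that it can reach. Thus it makes a *transition* from $(i,t)$ to $(j,t+k_{ij})$, where

$$k_{ij}=\left\lceil \frac{a_i+d_i+r_{ij}-a_j}{p}\right\rceil. \tag{1}$$

A *route* is an infinite sequence of iterations joined by transitions. A *schedule* partitions all iterations into a finite number $K$ of routes, one for each vehicle. Let $E_N$ be the total profit of its transitions between iterations with $t<N$. Its benefit per period is $E=\limsup_{N\to\infty}E_N/N$. This definition covers periodic schedules of any period, as well as nonperiodic ones.

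**Problem A.** Find a schedule that maximizes $E/K$.

**Theorem** (Kats and Levner [1])**.** *If all $r_{ij}<p$, then an optimal schedule for Problem A, its number of vehicles and its ratio $E/K$ can be found deterministically with $O(n^3)$ arithmetic operations and comparisons.*

The hypothesis $r_{ij}<p$ is the one made in the proof of Proposition 3 of [1], and we assume it from now on. Prohibited transitions are handled in Remark 2.

## 4. Reduction to the fractional assignment problem

For a permutation $\sigma$ of $\{1,\dots,n\}$, put

$$E(\sigma)=\sum_i e_{i\sigma(i)},\qquad K(\sigma)=\sum_i k_{i\sigma(i)}.$$

**Proposition 1.** *Every $k_{ij}$ belongs to $\{0,1,2,3\}$. Always following $J_i$ by $J_{\sigma(i)}$ gives a schedule with benefit $E(\sigma)$ and $K(\sigma)\ge1$ vehicles.*

**Proof.** Since $0<a_i+d_i<2p$, the numerator in (1) lies strictly between $-p$ and $3p$. This proves the first claim.

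Under $\sigma$, every iteration has one successor, which starts strictly later, and at most one predecessor. Only finitely many iterations start before any given time, so the iterations split into routes. The iteration $(\sigma(i),t)$ begins a route exactly when $t<k_{i\sigma(i)}$. Hence there are $K(\sigma)$ routes, and in particular $K(\sigma)\ge1$. Finally, $E_N=NE(\sigma)+O(1)$. ∎

The next statement is the usual dual test for an assignment. It certifies optimality among all schedules.

**Proposition 2.** *Let $\lambda=E(\sigma)/K(\sigma)$. Suppose there are numbers $v_1,\dots,v_n$ such that, for each $i$, the expression $\lambda k_{ij}-e_{ij}+v_j$ is minimized at $j=\sigma(i)$. Then every schedule has $E/K\le\lambda$.*

**Proof.** Let $u_i$ be the minimum for row $i$. Then

$$\lambda k_{ij}-e_{ij}\ge u_i-v_j,\qquad \sum_i u_i-\sum_j v_j=\lambda K(\sigma)-E(\sigma)=0.$$

Fix a schedule and sum the inequality over the transitions counted in $E_N$. These form an initial segment of each route, so every task is left between $N-K$ and $N$ times and entered between $N-K$ and $N$ times. The right-hand sides therefore sum to $O(1)$. Along each route the numbers $k_{ij}$ telescope to $N+O(1)$. Thus $E_N\le\lambda KN+O(1)$, and we divide by $N$. ∎

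**Remark 1.** If $\lambda\ge0$, the bound also holds when vehicles may wait for later iterations, since the numbers $k_{ij}$ along each initial segment still sum to at most $N$.

## 5. Reduction to a parametric problem on trees

In this section and the next, $W$ is any matrix with rows $1,\dots,n$ and columns $0,1,\dots,n$ whose entries $w_{ij}$ are affine functions of $\lambda$ with slopes in $\{0,1,2,3\}$.

A *tree* will mean a tree whose vertices are the $n+1$ columns and whose $n$ edges are numbered by the rows. Root it at a column $c$, and let $M_c(i)$ be the end of edge $i$ farther from the root. Then $M_c$ maps the rows bijectively onto the columns other than $c$. In particular, $M_0$ is a permutation of $\{1,\dots,n\}$. The cost of $M_c$,

$$f_c=\sum_i w_{i,M_c(i)},$$

is an affine function with an integer slope between $0$ and $3n$.

Let edge $i$ have ends $x$ and $y$. The assignments $M_x$ and $M_y$ differ only in row $i$, where $M_x(i)=y$ and $M_y(i)=x$. Hence

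$$w_{ix}+f_x=w_{iy}+f_y. \tag{2}$$

Define the *slack* of row $i$ at column $j$ by

$$s_{ij}=(w_{ij}+f_j)-(w_{ix}+f_x),$$

where $x$ is either end of edge $i$. Call the tree *feasible at $\lambda$* if all $s_{ij}(\lambda)\ge0$. This says that both ends of each edge $i$ minimize $w_{ij}(\lambda)+f_j(\lambda)$ over $j$.

Taking $x=M_0(i)$ in each row, we get, for every permutation $\sigma$ of $\{1,\dots,n\}$,

$$\sum_i s_{i\sigma(i)}=\sum_i w_{i\sigma(i)}-f_0. \tag{3}$$

So $M_0$ is a minimum-cost permutation wherever the tree is feasible. Our aim is to keep the tree feasible as $\lambda$ grows, using the following operation.

**Pivot on $(i,j)$.** Delete edge $i$. Let $X$ be the component that does not contain $j$, and let $x$ be the end of the deleted edge in $X$. Put edge $i$ back as $\{x,j\}$.

The new edge joins the two components, so the result is always a tree.

**Proposition 3.** *The pivot adds the old slack $s_{ij}$ to $f_c$ for every $c\in X$, and leaves every other $f_c$ unchanged.*

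**Proof.** Let primes refer to the new tree. From a root $c\notin X$, both trees enter $X$ through edge $i$ at $x$. Hence $M'_c=M_c$ and $f'_c=f_c$. In particular $f'_j=f_j$, and (2) for the new edge gives

$$f'_x=w_{ij}+f_j-w_{ix}=f_x+s_{ij}.$$

The edges inside $X$ connect $X$ and belong to both trees. Applying (2) along them gives $f'_c-f'_x=f_c-f_x$ for all $c\in X$. ∎

## 6. A sweep algorithm for the parametric problem

Let the *deadline* $\tau_{ij}$ be the zero of $s_{ij}$ if this function has negative slope, and $+\infty$ otherwise. For a tree feasible at $\lambda$,

$$\tau_{ij}=\sup\{\mu\ge\lambda:\ s_{ij}(\mu)\ge0\}, \tag{4}$$

and the tree stays feasible up to its earliest deadline.

### 6.1 Algorithm S

The input consists of $W$, a value $\lambda=\lambda_0$ and a tree feasible at $\lambda_0$.

**Step 1.** Choose a pair $(i,j)$ with the earliest deadline $\tau$, breaking ties arbitrarily. The *interval* of the current tree is $[\lambda,\tau]$, or $[\lambda,\infty)$ if $\tau=\infty$.

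**Step 2.** If $\tau=\infty$, stop. Otherwise pivot on $(i,j)$, set $\lambda:=\tau$ and return to Step 1.

### 6.2 Correctness and complexity of Algorithm S

**Proposition 4.** *Each tree visited by Algorithm S is feasible on its interval, and these intervals cover $[\lambda_0,\infty)$. The algorithm can be run in $O(n^3)$ time.*

**Proof.** *Feasibility.* At a pivot we have $s_{ij}(\tau)=0$, so by Proposition 3 no value $f_c(\tau)$ changes. Every edge keeps at least one end, so no slack changes its value at $\tau$ either. The new tree is therefore feasible at $\tau$, and hence on its interval.

*Termination.* The slope of $s_{ij}$ is a negative integer. By Proposition 3, the pivot lowers the sum of the slopes of $f_0,\dots,f_n$ by at least $|X|\ge1$. This sum always lies between $0$ and $3n(n+1)$, so

$$\sum_{\text{pivots}}|X|\le 3n(n+1). \tag{5}$$

The count includes pivots at which $\lambda$ does not advance. Thus the algorithm stops, and its intervals cover $[\lambda_0,\infty)$.

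*Running time.* Store the tree, the two coefficients of each $f_c$ and, for each row, its earliest deadline with a column attaining it. Any single deadline can then be computed in constant time, and initialization takes $O(n^2)$ time. Choosing the pivot, finding $X$ and updating the tree and the $f_c$ take $O(n)$ time. It remains to update the row minima.

Exactly $|X|$ edges have an end in $X$, namely edge $i$ and the $|X|-1$ edges inside $X$. Recompute these rows in full, in $O(n|X|)$ time.

For any other row $h$, both ends of its edge lie outside $X$. By Proposition 3, the slack $s_{hc}$ is unchanged for $c\notin X$ and becomes $s_{hc}+s_{ij}$ for $c\in X$. Since $s_{ij}\le0$ on $[\tau,\infty)$, formula (4) shows that no deadline in row $h$ increases. The new minimum is therefore the smallest of the old minimum and the $|X|$ new deadlines in the columns of $X$. This takes $O(|X|)$ time per row.

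A pivot thus costs $O(n|X|)$, and (5) gives $O(n^3)$ in total. ∎

## 7. Solution of the fleet problem

Define $W$ by

$$w_{ij}(\lambda)=\lambda k_{ij}-e_{ij}\quad(1\le j\le n),\qquad w_{i0}=w_{ii}.$$

For any tree, $f_0(\lambda)=\lambda K(M_0)-E(M_0)$, so the zero of $f_0$ is the benefit per vehicle of $M_0$. Let $\lambda_0=E(\mathrm{id})/K(\mathrm{id})$ be the ratio of the identity permutation. We run Algorithm S twice, the first time only to obtain a tree feasible at $\lambda_0$.

### 7.1 Algorithm F

**Step 1 (initialization).** In the numerical matrix $W(\lambda_0)$, add a new parameter $\mu$ to all entries $(i,0)$ and $(i,i)$. Run Algorithm S on this matrix, starting at

$$\mu_0=\min_{i,j}w_{ij}(\lambda_0)-\max_{i,j}w_{ij}(\lambda_0)\le0$$

with the star whose edge $i$ is $\{0,i\}$. Stop at the first tree whose interval contains $\mu=0$.

**Step 2 (sweep).** Run Algorithm S on $W$, starting at $\lambda_0$ with that tree. Stop at the first tree whose interval contains the zero of its function $f_0$.

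**Step 3 (solution).** Output the permutation $M_0$, the number of vehicles $K(M_0)$ and the ratio $E(M_0)/K(M_0)$.

### 7.2 Proof of the theorem

In Step 1, the entries $(i,0)$ and $(i,i)$ coincide, so by (2) all the functions $f_c$ of the star are equal. At $\mu_0$ these two entries are minimal in row $i$. Hence the star is feasible at $\mu_0$. By Proposition 4, Step 1 finds a tree feasible at $\mu=0$, where the matrix equals $W(\lambda_0)$. Feasibility at a point depends only on the values of the entries there, so this tree is a valid input for Step 2.

Next we check that the stopping condition of Step 2 is met. Let $\lambda^*=\max_\sigma E(\sigma)/K(\sigma)$. Since $\lambda^*\ge\lambda_0$, some interval of the full sweep contains $\lambda^*$. For its tree, (3) gives

$$f_0(\lambda^*)=\min_\sigma\bigl(\lambda^*K(\sigma)-E(\sigma)\bigr)=0.$$

So Step 2 stops at this tree or earlier.

When it stops, the tree is feasible at $\lambda=E(M_0)/K(M_0)$. Proposition 2, with $\sigma=M_0$ and $v_j=f_j(\lambda)$, shows that no schedule has a greater ratio. By Proposition 1, the schedule of $M_0$ attains this ratio with $K(M_0)$ vehicles.

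Each $k_{ij}\in\{0,1,2,3\}$ is found with a constant number of operations. The stopping tests take constant time per tree, and each sweep takes $O(n^3)$ time. ∎

**Remark 2.** Some transitions may be prohibited, which is written $k_{ij}=\infty$ in [1]. Let $H\ge0$ bound $|e_{ij}|$ over the permitted pairs. Give each prohibited pair setup time $0$ and profit $-(4n^2H+1)$, and run Algorithm F. A permutation using such a pair has $E(\sigma)<-3n^2H$ and $K(\sigma)\le3n$, so its ratio is below $-nH$. Every permitted schedule has ratio at least $-nH$. Hence either the output is permitted and optimal, or no permitted schedule exists.

**Remark 3.** The coefficients of each $f_c$ are sums of $n$ coefficients of the matrix being swept, and each finite deadline is a quotient of signed sums of $O(n)$ such coefficients. For rational data all numbers therefore have polynomial length, and the algorithm is strongly polynomial.

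**An illustrative example.** The three-flight instance of [1], adapted there from [4], has

$$(e_{ij})=\begin{pmatrix}300&900&600\\600&600&1200\\900&300&300\end{pmatrix},\qquad (k_{ij})=\begin{pmatrix}1&1&1\\1&2&2\\1&1&1\end{pmatrix}.$$

Here $\lambda_0=300$ and $\mu_0=-600$. With ties broken lexicographically, Step 1 pivots on $(1,2)$, $(2,3)$, $(3,1)$, $(1,0)$ and $(2,0)$. Step 2 then visits the two trees in Table 1.

**Table 1.** The trees of Step 2.

| Edges 1, 2, 3 | $f_0$ | $f_1=f_2$ | $f_3$ | Slack with earliest deadline | Interval |
|---|---|---|---|---|---|
| $\{0,2\},\{0,3\},\{0,1\}$ | $4\lambda-3000$ | $4\lambda-2400$ | $4\lambda-2400$ | $s_{21}=600-\lambda$ | $[300,600]$ |
| $\{0,2\},\{1,3\},\{0,1\}$ | $4\lambda-3000$ | $4\lambda-2400$ | $3\lambda-1800$ | $s_{13}=900-\lambda$ | $[600,900]$ |

The pivot on $(2,1)$ has $X=\{3\}$ and adds $600-\lambda$ to $f_3$. The zero of $f_0$ is $750$, which lies in the second interval. The optimal schedule is thus $J_1\to J_2\to J_3\to J_1$, with four vehicles and benefit $750$ per vehicle, in agreement with [1].

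### 7.3 Comparison of the two proofs

Table 2 lists what each proof has to establish.

**Table 2.** Two proofs of the cubic bound.

| | Proof in [1], through [2,6,7] | Present proof |
|---|---|---|
| Structure maintained | Assignment, residual graph and shortest path tree | One undirected tree |
| Kinds of event | Tree exchange; critical cycle | One pivot |
| Change of assignment | Reverse the cycle, then repair the graph, tree and keys | No separate step |
| Running time | Inherited from [2], whose slope count must survive cycle reversals | Proposition 3 and inequality (5) |
| Slopes $0,1,2,3$ | Adaptation of the case of slopes $0,1$ | Treated directly |
| Initialization | Separate assignment algorithm | The same sweep, started from a star |

The main saving is the removal of the cycle case. In a shortest path tree, a vertex cannot take one of its descendants as its new parent, and this is what forces a second kind of event. In a linkage tree the column $j$ may lie on either side of the deleted edge, and we simply keep the end on the other side.

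## 8. Conclusion

We have given a self-contained proof of the Kats–Levner theorem, under the same assumption that setup times are shorter than the period. Profits may be arbitrary real numbers, and no nondegeneracy assumption is needed. The parametric assignment and shortest path algorithms used in the original proof are replaced by Propositions 3 and 4.

The exponent is unchanged, and we have not pursued the finer bound $O(nm+n^2\log n)$ that [2] gives for graphs with $m$ arcs. It would be interesting to know whether linkage trees give an equally short proof of that bound.
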